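# ON THE SMOOTH EXTENSION OF MULTIVARIATE DISCRETE HIGHER ORDER CONVEX FUNCTIONS FROM SUBSETS OF A GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural bounds in multivariate discrete moment problems assume that the objective function, defined on a finite grid, has nonnegative divided differences of some total order $m$. Nagy and Prékopa showed that on a small simplicial subset of the grid such a function agrees with a smooth function whose derivatives of total order $m$ are nonnegative. We study how far this can be improved for $m\ge3$ and $s\ge2$ variables. First, their simplicial set cannot be enlarged by one layer. Second, on every grid with $N$ points per side we construct a discrete convex function of order $m$ which agrees with any such smooth function at no more than $(m+14)N^{s-1}$ of the $N^s$ points (Theorem 4.1). For fixed $s$ and $m$ this order of magnitude is best possible. On the bivariate integer grid with $N\ge m$, even an arbitrary function can be matched at $mN-\lfloor m^2/4\rfloor$ points, so in the worst case discrete convexity adds at most $14N+m^2/4$ points. Third, extension is always possible from a subgrid of any prescribed size, provided that the grid is large enough and the subgrid may depend on the function.

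**Keywords:** Discrete moment problem, Higher order convexity, Shape preserving interpolation, Expectation bounds, Ramsey theory

## 1 Introduction

The multivariate discrete moment problem, studied in Prékopa (1998), Nagy and Prékopa (2000) and Mádi-Nagy (2009), asks for bounds on $E[f(X_1,\dots,X_s)]$ when some moments of the random vector are given. The vector takes its values in a known grid

$$Z=Z_1\times\dots\times Z_s,\qquad Z_j=\{z_{j0}<z_{j1}<\dots<z_{j,N-1}\}.$$

Let $\bar Z$ be the convex hull of $Z$. The function $f:Z\to\mathbb R$ is called *discrete convex of order $m$* if all its divided differences of total order $m$ are nonnegative. This assumption yields dual feasible bases, and hence bounds, when the moments of total order less than $m$ are known.

The usual way to verify the assumption is by differentiation. Let

$$\mathcal F_m=\{F\in C^m(\bar Z)\mid \partial^\alpha F\ge0\ \text{ whenever }\ \alpha_1+\dots+\alpha_s=m\}. \tag{1}$$

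The restriction of any $F\in\mathcal F_m$ to $Z$ is discrete convex of order $m$. This paper is about the converse. We say that $f$ is *extendable on $S\subset Z$* if some $F\in\mathcal F_m$ equals $f$ on $S$.

Nagy and Prékopa (2000, Section 2) describe extension from all of $Z$ as a difficult task and propose passing to a subset. Let

$$Z(k)=\{(z_{1i_1},\dots,z_{si_s})\mid i_1+\dots+i_s\le k\}. \tag{2}$$

Their Theorem 2.2 shows that every discrete convex function of order $m$ is extendable on $Z(m)$, by its Lagrange polynomial. This set has at most $\binom{m+s}{s}$ points, however large the grid is. We ask how much larger the subset can be made.

The closest earlier work is univariate. That extension can fail for $m\ge3$ goes back to Popoviciu (1934). Kopotun and Shadrin (2003) characterize extendability by nonnegative splines, and Pinkus and Wulbert (2005) give further conditions. A six-point counterexample for $m=3$, due to Rote, appears in Eliáš and Matoušek (2013). Cibulka, Matoušek and Paták (2015) show that extendability is not a local property for $m=3$. They also prove that every long data sequence has a long subsequence which, up to sign, lies on a function convex of order three, and they ask about higher orders. In several variables, Fishburn and Graham (1993) proved that large arrays contain large monotone subarrays. We know of no earlier estimate of the worst-case size of the largest extendable subset in several variables.

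Let $s\ge2$ and $m\ge3$. Our results are the following.

*Simplicial sets.* If $N\ge m+2$, then $Z(m)$ cannot be replaced by $Z(m+1)$. In one variable it can.

*Arbitrary subsets.* Let $e(Z,m)$ be the largest number such that every discrete convex function of order $m$ is extendable on some set of that size. The set may depend on the function. On every grid,

$$N^{s-1}/s\le e(Z,m)\le(m+14)N^{s-1}. \tag{3}$$

On the integer grid $\{0,\dots,N-1\}^s$ with $N\ge m$ the lower bound improves to $mN^{s-1}/(s+1)$, and for $s=2$ we obtain

$$mN-\lfloor m^2/4\rfloor\le e(Z,m)\le(m+14)N. \tag{4}$$

The lower bounds use no convexity at all. The upper bound is the main result. Our univariate construction, applied line by line, gives only $O(N^{s-1}\log N)$. The logarithm is removed by using the mixed derivatives.

*Subgrids.* For every $n$, if $N$ is large enough, each discrete convex function of order $m$ is extendable on some subgrid with $n$ points per side. In the worst case $n$ is at most logarithmic in $N$.

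We do not determine the exact coefficient of $N^{s-1}$ in (3), nor the growth rate of the side of the subgrid.

The paper is arranged as follows. Section 2 contains a rigidity lemma and the result on simplicial sets. Section 3 constructs a univariate function, which is used in Section 4 to prove (3) and (4) and a consequence for expectation inequalities. Subgrids are treated in Section 5. Section 6 gives a numerical example.

## 2 Approximable Functions and Simplicial Sets

Our negative results hold for a notion weaker than extendability.

**Definition 2.1** *The function $f$ is approximable on $S\subset Z$ if there are $F_k\in\mathcal F_m$ with $F_k\to f$ on $S$.*

The functions approximable on $S$ form a closed convex cone in $\mathbb R^S$, invariant under addition of polynomials of degree less than $m$.

A univariate $C^r$ function with nonnegative $r$th derivative will be called *$r$-convex*. If $F(x,y)\in\mathcal F_m$, then any divided difference of $F$ of order $k<m$ in $y$ is an $(m-k)$-convex function of $x$. If $L$ is the Lagrange polynomial of $\varphi$ on a finite set $V$, then

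$$\varphi(x)-L(x)=[V\cup\{x\};\varphi]\prod_{v\in V}(x-v),\qquad x\notin V. \tag{5}$$

**Lemma 2.1** *Let $r\ge1$. If a sequence of $r$-convex functions tends to zero on a set of at least $r+1$ points, then it tends to zero on the convex hull of that set.*

**Proof.** Let $x$ lie in the hull but not in the set. Choose points $u_0<\dots<u_r$ of the set with $u_0<x<u_r$. Apply (5) with $V=\{u_0,\dots,u_{r-1}\}$ and with $V=\{u_1,\dots,u_r\}$. The divided differences are nonnegative and the two products have opposite signs. Hence the function value at $x$ lies between the values of the two Lagrange polynomials, both of which tend to zero. $\square$

**Theorem 2.2** *Let $s\ge2$, $m\ge3$ and $N\ge m+2$. On every grid $Z$ there is a discrete convex function of order $m$ which is not approximable on $Z(m+1)$.*

**Proof.** It suffices to treat $s=2$, since the function may be taken constant in the other variables. Write $x_i=z_{1i}$ and $y_j=z_{2j}$. On $Z(m+1)$ define

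$$f(x,y)=\begin{cases}(-1)^{m-1}(y-y_1),&x=x_0,\\ 0,&x\ne x_0.\end{cases} \tag{6}$$

Consider the divided differences of total order $m$ on consecutive points of $Z(m+1)$. They vanish if they do not involve $x_0$, or if their order in $y$ is at least two. The remaining ones of order $(m-1,1)$ are positive. The remaining ones of order $(m,0)$ lie in the rows $y_0$ and $y_1$, where they are positive and zero, respectively.

Define $f$ at the other points in increasing order of $i+j$. Choose each value so large that all differences of total order $m$ on consecutive points with that upper corner are nonnegative. Every divided difference is a convex combination of those of the same order on consecutive points, so $f$ is discrete convex of order $m$.

Suppose that $F_k\in\mathcal F_m$ and $F_k\to f$ on $Z(m+1)$. By Lemma 2.1,

$$F_k(\cdot,y_0)\to0\ \text{ on }[x_1,x_{m+1}],\qquad F_k(\cdot,y_1)\to0\ \text{ on }[x_0,x_m].$$

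The functions $[y_0,y_1,y_2;F_k(x,\cdot)]$ are $(m-2)$-convex in $x$. They tend to zero at $x_0,\dots,x_{m-1}$, hence on $[x_0,x_{m-1}]$. Since $m\ge3$, it follows that $F_k(\cdot,y_2)\to0$ on $[x_1,x_2]$. For distinct $u_1,\dots,u_m$ in this interval we get

$$0\le[x_0,u_1,\dots,u_m;F_k(\cdot,y_2)]\longrightarrow\frac{(-1)^{m-1}(y_2-y_1)}{\prod_{i=1}^m(x_0-u_i)}<0,$$

a contradiction. $\square$

**Remark 2.1** For $s=1$, extension from $m+2$ points $x_0<\dots<x_{m+1}$ is always possible. If $[x_0,\dots,x_m;f]\le[x_1,\dots,x_{m+1};f]$, add a nonnegative multiple of $(x-x_m)_+^{m+1}$ to the Lagrange polynomial on $x_0,\dots,x_m$. The other case is symmetric.

## 3 A Univariate Construction

In this section $m\ge3$ and $Z=\{z_0<\dots<z_{N-1}\}\subset\mathbb R$. The intervals $[z_{i-1},z_i]$, $i=1,\dots,N-1$, are called *gaps*. For $A\subset Z$, let $\lambda(A)$ be the number of gaps in the convex hull of $A$.

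For the midpoint $t$ of a gap put

$$\psi_t(x)=(x-t)_+^{m-1}-\eta\,(x-t)_+^{m-3}, \tag{7}$$

where $(x-t)_+^0$ is the indicator of $x>t$. If $m+1$ nodes lie on one side of $t$, the divided difference of $\psi_t$ on them is zero. Otherwise the divided difference of the first term is positive, being the value of a B-spline inside its support. We can therefore fix $\eta>0$ so that every $\psi_t$ is discrete convex of order $m$ on $Z$.

The next lemma uses a nonnegative spline as a certificate, as in the criterion of Kopotun and Shadrin (2003). For $m=3$ it gives a six-point example of the kind found by Rote.

**Lemma 3.1** *If $|A|\ge m+3$ and $A$ has at least three points on each side of $t$, then $\psi_t$ is not approximable on $A$.*

**Proof.** Passing to a subset, assume $A=\{w_0<\dots<w_{m+2}\}$. There is a nonzero functional $\sigma(\varphi)=\sum c_i\varphi(w_i)$ which annihilates the polynomials of degree less than $m$ and for which

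$$K(u)=\sum_i c_i(w_i-u)_+^{m-1}$$

satisfies $K(t)=K'(t)=0$. Indeed, these are $m+2$ homogeneous equations in $m+3$ unknowns.

The function $K$ is of class $C^{m-2}$ and vanishes outside $[w_0,w_{m+2}]$. Near $t$ it is a nonzero polynomial. Otherwise the at most $m$ coefficients $c_i$ to the right of $t$ would vanish, by linear independence of the powers $(w_i-u)^{m-1}$. The remaining coefficients, again at most $m$, would then vanish too.

The step function $K^{(m-1)}$ has at most $m+1$ sign changes. Differentiating a nonzero, continuous, compactly supported piecewise polynomial increases the number of sign changes by at least one. Hence

$$K^{(k)}\text{ has at most }k+2\text{ sign changes},\qquad 0\le k\le m-1. \tag{8}$$

Suppose $K''(t)=0$. For $m=3$ this makes $K$ vanish near $t$, which is impossible. For $m\ge4$, the parts of $K$ on the two sides of $t$, each continued by zero, are nonzero compactly supported $C^2$ functions. Then $K'''$ has at least three sign changes on each side, contrary to (8).

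We may thus choose the sign of $\sigma$ so that $K''(t)>0$. Then $K$ is positive on both sides near its zero $t$. If it were negative anywhere, $K'$ would have at least four sign changes, contrary to (8). So $K\ge0$.

By Taylor's formula, every $F\in\mathcal F_m$ satisfies

$$\sigma(F)=\frac1{(m-1)!}\int K(u)F^{(m)}(u)\,du\ge0,$$

whereas $\sigma(\psi_t)=-\eta K''(t)/((m-1)(m-2))<0$. $\square$

We now combine these functions with rapidly growing dyadic weights, a device familiar from Erdős–Szekeres type constructions.

**Lemma 3.2** *There is a discrete convex function $g$ of order $m$ on $Z$ such that, whenever $g$ is approximable on $A$ and $|A|\ge m+1$,*

$$|A|\le m+6+2\log_2\frac{\lambda(A)}m. \tag{9}$$

*Moreover, every nonempty $A$ on which $g$ is approximable satisfies*

$$|A|^2\le5m(\lambda(A)+1). \tag{10}$$

**Proof.** Let $t_i$ be the midpoint of the $i$th gap. Let $v(i)$, the *level* of the gap, be the exponent of 2 in $i$. Put

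$$g=\sum_{i=1}^{N-1}Q^{v(i)}\psi_{t_i},$$

with $Q$ large. If $|A|\ge2$, exactly one gap in the hull of $A$ has maximal level. Denote its index by $i(A)$.

On $A$, the gaps outside the hull contribute a polynomial $p$ of degree less than $m$, and

$$Q^{-v(i(A))}(g-p)\to\psi_{t_{i(A)}}\qquad(Q\to\infty).$$

There are finitely many sets $A$, and the approximable functions form closed cones. By Lemma 3.1 we can therefore fix $Q$ with the following property: if $g$ is approximable on $A$ and $|A|\ge m+3$, then one side of $t_{i(A)}$ contains at most two points of $A$.

Let $g$ be approximable on $A$, where $|A|\ge m+1$, and put $k=\lfloor(|A|-m-1)/2\rfloor$. Deleting the small side $k$ times gives $A=A_0\supset\dots\supset A_k$ with $|A_k|\ge m+1$. The levels $v_r=v(i(A_r))$ decrease strictly. The hull of $A_k$ contains at least $m$ gaps, so $2^{v_k}>m/2$. If $k\ge1$, then $i(A_0)$ and $i(A_1)$ are distinct multiples of $2^{v_1}$, and

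$$\lambda(A)\ge2^{v_1}\ge2^{k-1+v_k}>2^{k-2}m.$$

For $k=0$ we have $\lambda(A)\ge m>2^{k-2}m$ as well. Since $|A|\le m+2+2k$, this proves (9).

If $|A|\le5m$, then (10) follows from $|A|\le\lambda(A)+1$. If $u=|A|/m>5$, then (9) and $m\ge3$ give $\lambda(A)/m\ge2^{3(u-3)/2}\ge u^2/5$, which again yields (10). $\square$

## 4 The Largest Set on Which Extension is Possible

**Theorem 4.1** *Let $s\ge2$ and $m\ge3$. On every grid $Z$ with $N$ points per side there is a discrete convex function $f$ of order $m$ such that every set $S$ on which $f$ is approximable satisfies*

$$|S|\le(m+14)N^{s-1}. \tag{11}$$

**Proof.** It is enough to treat $s=2$. For larger $s$ we take $f$ constant in the other variables and apply the bivariate bound to each of the $N^{s-2}$ slices.

Let $g_1$ and $g_2$ be the functions of Lemma 3.2 on $Z_1$ and $Z_2$, and put

$$f(x,y)=g_1(x)+\varepsilon g_2(y). \tag{12}$$

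This function is discrete convex of order $m$ for every $\varepsilon>0$. If $(x,y)\mapsto g_1(x)$ is not approximable on a set $S$, then neither is $f$ for small $\varepsilon$. Fix $\varepsilon>0$ so that this holds for all of the finitely many such sets.

Now let $f$ be approximable on $S$, and write $S_x=\{y\mid(x,y)\in S\}$. Then $g_2$ is approximable on each $S_x$. By the choice of $\varepsilon$, there are also $F_k\in\mathcal F_m$ with

$$F_k(x,y)\to g_1(x),\qquad(x,y)\in S.$$

Let $H=\{x\in Z_1\mid |S_x|\ge m+1\}$. For $x\in H$, let $I_x$ be the hull of $S_x$ and put $\lambda_x=\lambda(S_x)$. By (9),

$$|S|\le mN+\sum_{x\in H}\Big(6+2\log_2\frac{\lambda_x}m\Big). \tag{13}$$

By Lemma 2.1,

$$F_k(x,y)\to g_1(x),\qquad x\in H,\ y\in I_x. \tag{14}$$

We show that the intervals $I_x$ cannot overlap much, and use this to bound the sum in (13).

For a gap $J$ of $Z_2$ let $A_J=\{x\in H\mid J\subset I_x\}$. Call $J$ *heavy* if $|A_J|\ge m$. For heavy $J$, let $X_J$ be the hull of $A_J$ and put $H_J=H\cap X_J$. Thus $H_J$ contains $A_J$, but it may also contain points $x$ whose intervals $I_x$ are far from $J$.

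*Claim. If $J$ is heavy, then $g_1$ is approximable on $H_J$.*

For $y<y'$ in $J$, the functions $F_k(\cdot,y')-F_k(\cdot,y)$ are $(m-1)$-convex and tend to zero on $A_J$, by (14). Lemma 2.1 gives

$$F_k(x,y')-F_k(x,y)\to0,\qquad x\in X_J,\quad y,y'\in J. \tag{15}$$

Fix $x\in H_J$, and let $a$ and $b$ be the left endpoints of $J$ and $I_x$. We show that $F_k(x,a)\to g_1(x)$. If $a=b$, this is (14). Otherwise take an integer $q$ so large that $h=|a-b|/q$ is smaller than the lengths of $J$ and $I_x$. The functions

$$d_k(y)=F_k(x,y+h)-F_k(x,y)$$

are $(m-1)$-convex. By (15) and (14), they tend to zero on a nondegenerate interval starting at $a$ and on one starting at $b$. By Lemma 2.1 they tend to zero everywhere between $a$ and $b$. Adding $q$ of their values gives $F_k(x,a)-F_k(x,b)\to0$, so $F_k(x,a)\to g_1(x)$. Since $a$ does not depend on $x$, the $m$-convex functions $F_k(\cdot,a)$ prove the claim.

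By the claim and (10), every heavy $J$ satisfies

$$|H_J|^2\le5m\,|X_J\cap Z_1|. \tag{16}$$

For $x\in H$, let $\nu_x$ be the largest of $m$ and the numbers $|H_J|$ with $J$ heavy and $x\in H_J$. Then $\nu_x\ge|A_J|$ whenever $x\in A_J$, whether $J$ is heavy or not. Hence

$$\sum_{x\in H}\frac{\lambda_x}{\nu_x}=\sum_J\sum_{x\in A_J}\frac1{\nu_x}\le N. \tag{17}$$

To bound $\sum\nu_x$ we use Vitali's covering argument. Each $H_J$ is a block of consecutive elements of $H$. Go through these blocks in order of decreasing size, selecting a block whenever it is disjoint from those already selected. The selected blocks have disjoint hulls.

If $\nu_x>m$, then $x$ lies in a block of size $\nu_x$, and this block meets a selected block $B$ with $|B|\ge\nu_x$. Assign $x$ to $B$. At most $3|B|$ points are assigned to $B$, so (16) gives

$$\sum_{x\in H}\nu_x\le mN+3\sum_{B\text{ selected}}|B|^2\le16mN. \tag{18}$$

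Finally, let $\gamma=2/\ln2<3$. Since $2\log_2u\le\gamma(u-1)$ for $u>0$,

$$6+2\log_2\frac{\lambda_x}m=14+2\log_2\frac{\lambda_x}{\nu_x}+2\log_2\frac{\nu_x}{16m}\le14-2\gamma+\gamma\Big(\frac{\lambda_x}{\nu_x}+\frac{\nu_x}{16m}\Big).$$

By (17) and (18), the sum in (13) is at most $(14-2\gamma)N+2\gamma N=14N$. $\square$

**Remark 4.1** By closedness and finiteness, there is a $\delta>0$ such that every $F\in\mathcal F_m$ satisfies $|F-f|<\delta$ at no more than $(m+14)N^{s-1}$ grid points. Adding a small multiple of $(z_1+\dots+z_s)^m$ to $f$ therefore gives an example whose divided differences of total order $m$ are all positive.

**Remark 4.2** The bound (11) also holds for extension by continuous functions on $\bar Z$ with nonnegative divided differences of total order $m$, because their Bernstein polynomials belong to $\mathcal F_m$. For $m\le2$, piecewise multilinear interpolation gives such an extension from the whole grid. Thus the assumption $m\ge3$ is needed.

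The next theorem completes the proof of (3) and (4).

**Theorem 4.2** *Let $s\ge2$, $m\ge1$, and let $f:Z\to\mathbb R$ be arbitrary.*

*(a) On every grid, $f$ is extendable on a set of at least $N^{s-1}/s$ points.*

*(b) If $Z=\{0,\dots,N-1\}^s$ and $N\ge m$, then $f$ is extendable on a set of at least $mN^{s-1}/(s+1)$ points. For $s=2$ it is extendable on a set of $mN-\lfloor m^2/4\rfloor$ points.*

**Proof.** Call the set of grid points with a given subscript sum a *layer*. There are at most $sN$ layers.

(a) Let $S$ be a largest layer and let $h>0$ be smaller than the length of every gap. For $a\in S$, the function $\Phi_a(z)=\prod_j(z_j-a_j+h)_+^{m+1}$ belongs to $\mathcal F_m$. It is positive at $a$ and vanishes on the rest of $S$. With $c=\min_Sf$, take

$$F=c+\sum_{a\in S}\frac{f(a)-c}{\Phi_a(a)}\,\Phi_a.$$

(b) Let $P$ be any polynomial equal to $f$ on $Z$, let $c$ be an integer, and put

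$$F(z)=P(z)+Q\prod_{i=0}^{m-1}(z_1+\dots+z_s-c-i).$$

Every derivative of total order $m$ of the product equals $m!$, so $F\in\mathcal F_m$ for large $Q$. Also, $F=f$ on $m$ consecutive layers. The grid is covered by $\lceil sN/m\rceil\le(s+1)N/m$ such groups of layers, which gives the first assertion. For $s=2$, the $m$ middle layers contain $mN-\lfloor m^2/4\rfloor$ points. $\square$

Theorem 4.1 implies that on every large support, some expectation inequality valid for all smooth objective functions fails for a discrete one.

**Corollary 4.3** *Let $s$, $m$ and $f$ be as in Theorem 4.1. For every $S\subset Z$ with $|S|>(m+14)N^{s-1}$ there are random vectors $\mathbf X,\mathbf Y$ with values in $S$, having the same moments of total order less than $m$, such that*

$$E[F(\mathbf X)]\le E[F(\mathbf Y)]\ \text{ for all }F\in\mathcal F_m,\qquad\text{but}\qquad E[f(\mathbf X)]>E[f(\mathbf Y)].$$

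**Proof.** By separation, there is a signed measure $\sigma$ on $S$ with $\sigma(F)\ge0$ for all $F\in\mathcal F_m$ and $\sigma(f)<0$. It annihilates the polynomials of degree less than $m$. Its normalized negative and positive parts are the required distributions of $\mathbf X$ and $\mathbf Y$. $\square$

## 5 Extension from Subgrids

The sets of Theorem 4.2 meet every coordinate line in at most $m$ points. We now show that extension is also possible from large subgrids $W=W_1\times\dots\times W_s$, $W_j\subset Z_j$. This follows from a statement about arbitrary functions. Its first order case corresponds to the theorem of Fishburn and Graham (1993), and its univariate case to Question 1.1 of Cibulka, Matoušek and Paták (2015).

**Theorem 5.1** *For all positive integers $s,m,n$ there is an $N_0$ with the following property. If $N\ge N_0$ and $f:Z\to\mathbb R$, then there are a subgrid $W$ with $n$ points per side and an $F\in C^m(\mathbb R^s)$, equal to $f$ on $W$, such that every derivative of $F$ of total order at most $m$ either vanishes on all of $\mathbb R^s$ or has no zero in the convex hull $\bar W$.*

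The proof passes to rapidly growing nodes, as in Bukh and Matoušek (2014). We write $f$ as a sum of terms with different growth, interpolate them separately, and show that one term dominates each derivative.

We use the product Ramsey theorem (see Graham, Rothschild and Spencer (1990, Section 5.1)). Fix $k_1,\dots,k_r$, $n$ and a number of colors, and color the tuples $(T_1,\dots,T_r)$ with $T_j\subset X_j$, $|T_j|=k_j$. If the sets $X_j$ are large enough in terms of these parameters, they have $n$-element subsets on which the coloring is constant.

Put $M=m+2$. The number $R\ge3$ will be chosen large in terms of $s$ and $m$. The positive constants $c$, $C$, and those implied by $\asymp$, depend only on $s$ and $m$, and not on $R$ or $n$.

A finite set of positive numbers is *sparse* if each element is at least $R$ times the preceding one. A function $u$ on a sparse set has *type* $d\in\{0,\dots,M-1\}$ if it is a nonzero multiple of $x^d$. It has *type* $a-\frac12$, where $a\in\{0,\dots,M\}$, if it has constant nonzero sign and, for all nodes $x<x'$,

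$$\frac{|u(x')|}{x'^{\,a}}\le\frac1R\frac{|u(x)|}{x^a}\quad(\text{if }a<M),\qquad\frac{|u(x')|}{x'^{\,a-1}}\ge R\frac{|u(x)|}{x^{a-1}}\quad(\text{if }a>0). \tag{19}$$

Let $u$ have type $\tau$ and let $e\in\{0,\dots,M-1\}$. From each node to the next, $|u|/x^e$ increases by a factor of at least $R$ if $\tau>e$, is constant if $\tau=e$, and decreases by a factor of at least $R$ if $\tau<e$. Any two distinct types have such an $e$ weakly between them.

A function on a product of sparse sets has type $(\tau_1,\dots,\tau_s)$ if it has type $\tau_j$ in the $j$th variable for all values of the others. Types are preserved by passing to subgrids.

**Lemma 5.2** *Let $N$ be large in terms of $s,m,n,R$. After substitutions $z_j\mapsto\pm z_j+c_j$, there is a subgrid with sparse sides of size $n$ on which $f=u_1+\dots+u_p$, where $0\le p\le(M+1)^s$, the $u_i$ have distinct types, and $|u_{i+1}|\le|u_i|/R$.*

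**Proof.** We pass to subgrids a bounded number of times. Each time the new subgrid can be made as large as desired if the old one is large enough.

Color triples $x<y<z$ in $Z_j$ according to whether $y-x\le z-y$. In a homogeneous set, the distances from one of the two extreme points at least double at each step. Moving that point to zero, reflecting if necessary, and thinning gives a sparse set.

We next show that a function $g$ on a large product of $r$ sparse sets can be written, on a large subgrid, as

$$g=u+\sum_{j=1}^r\sum_{d=0}^{M-1}z_j^dg_{jd}, \tag{20}$$

where $g_{jd}$ does not depend on $z_j$, and $u$ is zero or has a type with no integer component.

Let $D(T_1,\dots,T_r)$ be the divided difference of $g$ on $T_1\times\dots\times T_r$, where $|T_j|=M+1$. By Ramsey's theorem we may assume that $D$ is always positive, always negative or always zero. Given $M$-element sets $V_j$, let $L_j$ denote Lagrange interpolation on $V_j$ in the $j$th variable. Then $u=\prod_j(\mathrm{Id}-L_j)g$ satisfies an identity of the form (20). By (5), if $z_j\notin V_j$ for all $j$, then

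$$u(z)=D(V_1\cup\{z_1\},\dots,V_r\cup\{z_r\})\prod_j\prod_{v\in V_j}(z_j-v). \tag{21}$$

If $D=0$ we are done. Otherwise, changing the sign of $g$ if necessary, assume $D>0$.

Fix $j$, the sets $T_i$ for $i\ne j$, and nodes $x_0<\dots<x_{M+1}$ in the $j$th variable. Let $D_b$ be the value of $D$ when $T_j$ consists of these nodes except $x_b$. It equals the divided difference of $(z_j-x_b)g$ with all $M+2$ nodes in the $j$th variable, so $D_b$ is an affine function of $x_b$. We claim that some $a\in\{0,\dots,M\}$ satisfies

$$D_a\le\tfrac45D_{a+1}\quad(\text{if }a<M),\qquad x_aD_{a+1}\le\tfrac45x_{a+1}D_a\quad(\text{if }a>0). \tag{22}$$

Take the least $a<M$ satisfying the first inequality, or $a=M$ if there is none. If $a>0$, then $D_{a-1}>\frac45D_a$, so the slope of the affine function is at most $2D_a/(5x_a)$. Hence

$$D_{a+1}\le\Big(\frac1R+\frac25\Big)\frac{x_{a+1}}{x_a}D_a,$$

which proves (22).

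By Ramsey's theorem we may assume that $a=a_j$ depends only on $j$. Let $V_j$ consist of the first $a_j$ and the last $M-a_j$ nodes, and restrict $z_j$ to the remaining nodes. Apply (22) to $V_j$ together with two of these nodes. It shows that, as $z_j$ moves to the next node, the factor $D$ in (21) decreases by a factor of at least $5/4$ if $a_j<M$, and $z_jD$ increases by such a factor if $a_j>0$.

The product $\prod_{v\in V_j}(z_j-v)$ equals a nonzero constant times $z_j^{a_j}$ times a factor in $[2^{-M},1]$. Keeping every $q$th node, where $(5/4)^q\ge2^MR$, therefore gives (19). This proves (20).

Now we process terms of the form

$$\prod_{j\notin J}z_j^{\beta_j}\cdot g(z_j,\ j\in J),\qquad J\subset\{1,\dots,s\},\quad0\le\beta_j<M,$$

starting with $f$ itself. Take an unprocessed term with $|J|$ maximal and apply (20) to its factor $g$. Set aside the part coming from $u$. The other parts have smaller $J$, and we merge terms with the same pair $(J,\beta)$. Terms with $J=\emptyset$ are monomials and are set aside as they are. Each of the $(M+1)^s$ pairs $(J,\beta)$ is processed at most once, so the nonzero terms set aside have distinct types.

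Finally, color each grid point by recording, for every two terms $u,v$, whether $|u/v|$ is above $R$, below $1/R$, or in between. In a variable where their types differ, this ratio changes monotonically by a factor of at least $R$ at each step. The third alternative is thus impossible on a homogeneous subgrid with at least four points per side. Ordering the terms by size completes the proof. $\square$

To interpolate the terms we use kernels $\kappa_0,\dots,\kappa_M\in C^m(\mathbb R)$. For $a<M$, let $\kappa_a$ be the $a$-fold integral from 0 of $(2-x)_+^{M-1-a}$, normalized by $\kappa_a(1)=1$. Let $\kappa_M(x)=(2x-1)_+^{M-1}$. For $0\le k\le m$, the derivative $\kappa_a^{(k)}$ does not change sign on $x>0$, and there

$$\rho_{ak}(x):=x^k|\kappa_a^{(k)}(x)|\asymp\begin{cases}x^k(2-x)_+^{M-1-k},&a\le k,\\ \min(x^a,x^{a-1}),&k<a<M,\\ x^k(2x-1)_+^{M-1-k},&a=M.\end{cases} \tag{23}$$

In all cases $\rho_{ak}(x)\le C\min(x^a,x^{a-1})$. Moreover, $\rho_{0k}$ vanishes for $x\ge2$, and $\rho_{Mk}$ vanishes for $x\le\frac12$.

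Say that $k$ *annihilates* the type $\tau$ if $\tau$ is an integer less than $k$. For the other types, define positive linear operators, from functions on a sparse set $X$ to functions on its hull, by

$$P_{a-1/2,k}\,u(x)=\sum_{w\in X}u(w)\rho_{ak}(x/w),\qquad P_{d,k}\,u(x)=u(w_0)(x/w_0)^d,$$

where $w_0=\min X$.

**Lemma 5.3** *Let $u,v>0$ have types $\tau,\tau'$ on $X$, neither annihilated by $k$. Then $P_{\tau,k}u>0$ on the hull of $X$. If $v\le u$ on $X$, then $P_{\tau',k}v\le CP_{\tau,k}u$ on this hull.*

**Proof.** We may assume $|X|\ge2$. Let $w<w'$ be consecutive nodes, $w\le x\le w'$, and let $e$ be an integer with $k\le e\le M-1$. We first prove

$$c\min\Big(\frac{u(w)}{w^e},\frac{u(w')}{w'^{\,e}}\Big)\le\frac{P_{\tau,k}u(x)}{x^e}\le C\max\Big(\frac{u(w)}{w^e},\frac{u(w')}{w'^{\,e}}\Big). \tag{24}$$

This is clear for integer $\tau$. For $\tau=a-\frac12$, summing geometric series by (19) and (23) gives

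$$P_{\tau,k}u(x)\le C\big(u(w)(x/w)^{a-1}+u(w')(x/w')^a\big).$$

If $e\ge a$, both summands are at most $u(w)(x/w)^e$. Also $\rho_{ak}(y)\ge cy^e$ for $y\le1$, so the term belonging to $w'$ gives the lower bound. If $e\le a-1$, both summands are at most $u(w')(x/w')^e$. In this case $k<a$ and $\rho_{ak}(y)\ge cy^e$ for $y\ge1$, so the term belonging to $w$ gives the lower bound. This proves (24), and hence positivity.

If $\tau=\tau'$, the comparison is immediate. If both types are less than $k$, it follows from the first line of (23). Otherwise some integer $e\in[k,M-1]$ lies weakly between them. Then $u/x^e$ and $v/x^e$ are monotone in opposite directions. So the minimum in (24) for $u$ and the maximum in (24) for $v$ are attained at a common node, where $v\le u$. $\square$

**Proof of Theorem 5.1.** The assertion is invariant under the substitutions of Lemma 5.2. Take $W$ and $u_1,\dots,u_p$ from that lemma.

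Consider one term $u$, of type $\tau$. Let $J$ be the set of $j$ for which $\tau_j=a_j-\frac12$ is not an integer, and write $u=\tilde u\prod_{j\notin J}z_j^{\tau_j}$, where $\tilde u$ is defined on $W_J=\prod_{j\in J}W_j$. We seek an interpolant

$$U(z)=\prod_{j\notin J}z_j^{\tau_j}\sum_{w\in W_J}\theta(w)\tilde u(w)\prod_{j\in J}\kappa_{a_j}(z_j/w_j). \tag{25}$$

The interpolation conditions read $B\theta=\mathbf 1$, where

$$B_{zw}=\frac{\tilde u(w)}{\tilde u(z)}\prod_{j\in J}\kappa_{a_j}(z_j/w_j),\qquad z,w\in W_J.$$

The diagonal entries are 1. Change $z$ into $w$ one coordinate at a time and use (19) and (23). A coordinate in which the two points are $l\ge1$ nodes apart contributes a factor of at most $CR^{-l}$. The off-diagonal row sums are therefore at most $(1+2C/(R-1))^s-1$, which is at most $\frac13$ for large $R$. Hence the system has a solution with $\frac12\le\theta\le\frac32$.

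Let $\alpha$ have total order at most $m$. If some $\alpha_j$ annihilates $\tau_j$, then $\partial^\alpha U=0$ on $\mathbb R^s$. Otherwise the differentiated summands of (25) have a common sign on $\bar W$, and there

$$z^\alpha|\partial^\alpha U(z)|\asymp(P_{\tau_1,\alpha_1}\otimes\dots\otimes P_{\tau_s,\alpha_s})|u|\,(z)>0. \tag{26}$$

Applying one of these operators, at a fixed value of its variable, forms a nonzero nonnegative combination of slices. This preserves positivity and the types in the other variables. We may therefore use Lemma 5.3 in one variable after another.

Put $F=U_1+\dots+U_p$. If all $\partial^\alpha U_i$ vanish identically, so does $\partial^\alpha F$. Otherwise let $i$ be the first index for which $\partial^\alpha U_i$ does not vanish identically. For $l>i$ we have $|u_l|\le|u_i|/R$, so (26) and Lemma 5.3 give

$$|\partial^\alpha U_l|\le\frac CR|\partial^\alpha U_i|\quad\text{on }\bar W.$$

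For $R>C(M+1)^s$, it follows that $\partial^\alpha F$ has no zero in $\bar W$. $\square$

**Corollary 5.4** *For all $s,m,n$ and all sufficiently large $N$, every discrete convex function of order $m$ on $Z$ is extendable on some subgrid with $n$ points per side. If $m\ge3$ and $n\ge m+1$, this conclusion can hold on a grid only if $n\le m+6+2\log_2(N/m)$.*

**Proof.** We may assume $n\ge m+1$. Take $F$ and $\bar W=\prod_j[a_j,b_j]$ from Theorem 5.1. A divided difference of order $\alpha$ on $W$ is a positive multiple of an average of $\partial^\alpha F$. Hence each derivative of total order $m$ either vanishes on $\mathbb R^s$ or is positive on a neighborhood of $\bar W$. With $\ell=z_1+\dots+z_s$, put

$$G(z)=\sum_{j=1}^s\Big((z_j-b_j)_+^{m+1}\exp(\ell)+(-1)^m(a_j-z_j)_+^{m+1}\exp(-\ell)\Big).$$

This function vanishes on $\bar W$. Its derivatives of total order $m$ are nonnegative everywhere and positive outside $\bar W$. By compactness, $F+QG\in\mathcal F_m$ for large $Q$.

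For the second assertion, take $f(z)=g(z_1)$ with $g$ from Lemma 3.2, and apply (9) to $W_1$. $\square$

## 6 An Illustrative Example

**Example 6.1** Let $m=3$ and $Z=\{0,\dots,4\}^2$. We turn the proof of Theorem 2.2 into an explicit expectation inequality on $Z(4)$.

Let $F\in\mathcal F_3$ and write $F_{ij}=F(i,j)$. Formula (5), applied in three rows, gives

$$\begin{aligned}8F(\tfrac32,0)&\le15F_{20}-10F_{30}+3F_{40},\\ 8F(\tfrac32,1)&\ge3F_{11}+6F_{21}-F_{31},\\ 8F(\tfrac32,2)&\le-F_{02}+6F_{12}+3F_{22}.\end{aligned}$$

The function $F(x,0)-2F(x,1)+F(x,2)$ is nondecreasing. Comparing its values at $x=1$ and $x=\frac32$, we obtain

$$8F_{10}+10F_{30}+12F_{21}+F_{02}+2F_{12}\le15F_{20}+3F_{40}+10F_{11}+2F_{31}+3F_{22}. \tag{27}$$

The coefficients on each side sum to 33. Divided by 33, they define the distributions of random vectors $\mathbf X$ (left side) and $\mathbf Y$ (right side). These have the same moments up to total order two, and $E[F(\mathbf X)]\le E[F(\mathbf Y)]$ for every $F\in\mathcal F_3$.

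The discrete convex function of Theorem 2.2 equals 1 at $(0,2)$ and 0 at the other nine points in (27). Thus

$$E[f(\mathbf X)]=\tfrac1{33}>0=E[f(\mathbf Y)].$$
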